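# Fast Fourier Phase Retrieval of Gaussian Images from (2+ε)d Random Frequencies under Small Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a complex $N\times N$ image, with $d=N^2$ independent Gaussian pixels, from noisy squared magnitudes of its Fourier transform. No mask or reference is used. The image has $2d$ real parameters, whereas the classical uniqueness theory uses about $4d$ exact samples. We prove that, for all fixed $\epsilon,\delta>0$, it suffices to take $(2+\epsilon)d$ samples at independent uniformly random frequencies. With high probability, an $\mathcal O(d\log d)$-time algorithm recovers the image to relative error $\delta$, up to a global phase and the twin image. Every sample may carry independent noise, at a small level that depends on $\epsilon$ and $\delta$ but not on $d$. The constants are very large, and the algorithm uses a finite lookup table that we show to exist but do not compute.

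## Introduction

Zhang, You, Lin, and Xu (2017) ask for phase retrieval that is fast, tolerates noise, and uses few measurements. Their sensing vectors act in two stages. A sparse signal is compressed to $z=\Psi x_0\in\mathbb R^d$, and $z$ is then measured without phase against independent Gaussian vectors.

In the applications that motivate them, X-ray diffraction and imaging through scattering media, a far-field detector records Fourier intensities instead. If the medium $\Psi$ is modeled as Gaussian, then $z$ is a white Gaussian image. Their question then becomes the average case of the classical phase problem: *can a random image be recovered from plain Fourier intensities with all three guarantees?*

There are two obstacles. With fewer than about $4d$ samples, the autocorrelation of the image is not a linear function of the data, so polynomial factorization cannot get started. Also, at a fixed noise level, local phase errors accumulate across a two-dimensional detector. We overcome both when the frequencies are random.

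### Related Work

The autocorrelation determines almost every two-dimensional image up to trivial ambiguities (Hayes 1982). With exact data, the image can be found by separating complex zero sheets (Lane, Fright, and Bates 1987). Miao, Sayre, and Chapman (1998) argued, by counting equations and by simulation, that any oversampling ratio above 2 should suffice. The iterative methods used in practice (Fienup 1982) have no global guarantee, and the problem can be badly conditioned (Barnett et al. 2020). Hu et al. (2026) still describe guaranteed recovery of unconstrained complex images as not established.

Noise-tolerant algorithms with proofs mostly change the measurements. Gaussian vectors allow $\mathcal O(d)$ samples and roughly quadratic time (Chen and Candès 2015). The guarantees for coded diffraction use a growing number of masks (Candès, Li, and Soltanolkotabi 2015; Huang and Li 2026). Even for complex Gaussian vectors, message passing is predicted to need about $2.03d$ samples, although $2d$ suffice in principle (Maillard et al. 2020). Two-stage sensing is due to Bahmani and Romberg (2015) and Iwen, Viswanathan, and Wang (2017).

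Our proof borrows the zero-sheet viewpoint and the ghost-sample device of Vapnik and Chervonenkis (1971). It uses quantitative smoothness of random curves, as do Ancona and Gayet (2025). It also borrows multiscale merging from Abbe et al. (2018), who prove that noisy nearest-neighbor phases on a planar grid cannot be synchronized. We get around that obstruction through the sharp edge of the image, whose benefit for conditioning was observed by Barnett et al.

### Our Contributions

For Gaussian images, random frequencies and any fixed accuracy, one algorithm has the following properties.

- It uses $(2+\epsilon)d$ intensities, which matches the number of real parameters. We know of no earlier published polynomial-time guarantee for unmasked Fourier data at this ratio, even without noise.
- It runs in $\mathcal O(d\log d)$ time.
- It tolerates independent noise of a small constant level in every sample, together with a bounded adversarial term.

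Table 1: Recovery of $d$ complex unknowns to fixed accuracy.

| Method | Measurements | Signal | Samples | Noise | Time |
|---|---|---|---|---|---|
| Truncated Wirtinger flow | Gaussian | any | $Cd$ | constant | $\mathcal O(d^2)$ |
| Zero sheets | Fourier grid | generic | about $4d$ | exact data | not compared |
| This paper | Fourier, random frequencies | Gaussian | $(2+\epsilon)d$ | small constant | $\mathcal O(d\log d)$ |

## Preliminaries

**Problem Description:** Let $\Omega=\{(j-\frac{N-1}2)/N:0\le j<N\}$. The image $z=(z_\omega)_{\omega\in\Omega^2}$ has independent standard complex Gaussian entries. Its transform is
$$F(\xi)=\frac1N\sum_{\omega\in\Omega^2}z_\omega e^{2\pi i\omega\cdot\xi}.$$
The twin image $z^\dagger_\omega=\overline{z_{-\omega}}$ has transform $\overline F$. We write $\operatorname{dist}(\hat z,z)$ for the distance from $\hat z$ to the unimodular multiples of $z$ and $z^\dagger$.

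We identify $\mathbb C$ with $\mathbb R^2$, so these ambiguities form the group $O(2)$ acting on the values of $F$. The field $F$ is stationary, with
$$\mathbb E\,F(\xi)F(\xi')^T=\tfrac12k(\xi_1-\xi_1')\,k(\xi_2-\xi_2')\,\mathbf I,\qquad k(s)=\frac{\sin\pi s}{N\sin(\pi s/N)}.\tag{1}$$
The map $z\mapsto F|_{\{0,\dots,N-1\}^2}$ is unitary.

**Noise Model:** We observe
$$y_i=Q(|F(p_i)|^2,U_i)+\eta_i,\qquad i=1,\dots,m.$$
The $U_i$ are i.i.d. and independent of the image and the frequencies. The detector $Q$ is unknown and is nondecreasing in its first argument. It has *level* $\sigma$ if
$$\Pr\big[\,\big|Q(|F(p)|^2,U)-|F(p)|^2\big|>\sigma\,\big]\le\sigma .$$
This covers small additive noise of any law, rare outliers, fine quantization, and photon counting with a large constant mean count. The vector $\eta$ may depend on everything except the algorithm's own randomness, and satisfies $\|\eta\|\le(\log N)^{1/3}$.

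**Sampling Model:** The frequencies $p_i$ are known, independent, uniform in $[0,N)^2$, and independent of $z$. We extend the samples periodically.

**Notation:** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Constants $c,C$ are absolute. For a $2\times2$ matrix, $\operatorname{pol}\mathbf X=\mathbf X(\mathbf X^T\mathbf X)^{-1/2}$ if $\mathbf X$ is invertible, and $\operatorname{pol}\mathbf X=0$ otherwise. We write $\mathbb D_r$ for the disc of radius $r$ about $0$, and set
$$\operatorname{sinc}s=\frac{\sin\pi s}{\pi s},\qquad F^\#(\zeta)=\overline{F(\bar\zeta)},\qquad\Phi(\zeta)=\pi|\operatorname{Im}\zeta_1|+\pi|\operatorname{Im}\zeta_2|.$$

## Main Results

### Recovery Algorithm

The algorithm first finds $F$ on blocks of constant size, each up to its own element of $O(2)$. It then aligns larger and larger blocks. Its estimate $\hat u$ is stored on the lattice $\Gamma=\frac12\mathbb Z^2$.

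Assume $\epsilon\le1$, and fix a large constant $\bar\ell$. Let $\ell_K$ be the power of two in $(N/8,N/4]$. Going downwards, if $\ell_{k+1}=2^e$, put
$$b_k=2^{\lfloor e/1000\rfloor},\qquad\ell_k=\ell_{k+1}/b_k,$$
and stop at some $\ell_0\in[\bar\ell,\bar\ell^2]$. We work in one *top square* of side $\ell_K$ at a time and tile it by *level-$k$ blocks* of side $\ell_k$. A level-$(k+1)$ block has $b_k^2$ *children*.

**Initialization Step:** Put $L=8000\ell_0$ and $\theta=\exp(-\log^{13}L)$. For each level-0 block, place the origin at its lower left corner and read the samples in $[-3L,3L]^2$. If there are more than $400L^2$ of them, return $0$.

Otherwise clip the readings to $[0,L^3]$, and round readings and positions to multiples of $\theta^2$. Look up a function $\tilde F$ whose intensities fit the rounded data within $\theta/2$ and which belongs to the class $\mathcal G$ defined below. Return $\hat u=\tilde F$ on the block, or $0$ if there is no such function. There are finitely many inputs, and $\mathcal G$ depends only on $L$, so this is a fixed finite table.

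**Recovery via Refinement:** For a vertical segment $I=\{x\}\times[i_0,i_0+\ell_j)$ with $x\in\mathbb Z$ and $i_0\in\ell_j\mathbb Z$, define
$$\alpha_I(u)=\ell_j^{-1/2}\sum_{i=i_0}^{i_0+\ell_j-1}(-1)^iu(x,i),\qquad\alpha'_I(u)=\ell_j^{-1/2}\sum_{i=i_0}^{i_0+\ell_j-1}(-1)^iu(x,i+\tfrac12).$$
The alternating signs select the edge of the image. For blocks $P$ and $P'=P+(0,r)$ of level at least $j$, put
$$\mathbf S^j_{PP'}(u)=\operatorname*{avg}_{I\subset P}\ \alpha_I(u)\,\alpha'_{I+(0,r)}(u)^T.$$
Horizontal pairs are treated by exchanging the coordinates. By (1), $\mathbb E\,\mathbf S^j_{PP'}(F)=\mu_j(r)\mathbf I$, where
$$\mu_j(r)=\frac1{2\ell_j}\sum_{0\le i,i'<\ell_j}\frac1{N\sin(\pi(r+i'-i+\frac12)/N)}\ \ge\ \frac{\ell_j}{4\pi r}.\tag{2}$$
Distant blocks therefore carry direct information about their relative phase.

To merge the level-$k$ children of a block, take $j=\max(k-20,0)$ and proceed as follows.

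1. If $q'$ lies above $q$ in its column, or to the right of $q$ in its row, set $\mathbf g_{qq'}=\operatorname{pol}\mathbf S^j_{qq'}(\hat u)$ and $\mathbf g_{q'q}=\mathbf g_{qq'}^T$. Set $\mathbf g_{qq}=\mathbf I$.
2. For a root child $o$, set $\mathbf h_q=\mathbf g_{oq^*}\mathbf g_{q^*q}$, where $q^*$ is in the row of $o$ and the column of $q$.
3. Choose the first root minimizing the misfit $\operatorname{avg}_{q\sim q'}\|\mathbf h_q\mathbf g_{qq'}\mathbf h_{q'}^T-\mathbf I\|^2$. Replace $\hat u$ by $\mathbf h_q\hat u$ on each child $q$.

In $\operatorname{avg}_{q\sim q'}$, the child $q$ is uniform, and $q'$ is uniform in its row or its column, each chosen with probability $\frac12$.

> **Algorithm 1.**
>
> **Prepare:** Keep the first $\mathrm{Poisson}((2+\epsilon/2)d)$ samples, failing if there are too few. Add independent $\mathcal N(0,\sigma^4)$ noise to each reading.
>
> **Initialize and refine:** Cover $[0,N)^2$ by at most 256 top squares with corners in $\frac{\ell_K}2\mathbb Z^2$. In each, apply the table and merge for $k=0,\dots,K-1$.
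>
> **Recover:** Align each top square with a neighbor that is already aligned, using $\operatorname{pol}\sum\hat u\hat u'^T$ over the integer points of their overlap. Invert the Fourier transform to obtain $\hat z$.

**Time Complexity:** We count arithmetic operations and lookups. At each level the segment sums cost $\mathcal O(d)$, and the matrices $\mathbf S^j$ cost $\mathcal O(db_k/\ell_j)=\mathcal O(d)$. Choosing a root costs $\mathcal O(b_k^5)$, which is less than the area of the parent. There are $\mathcal O(\log\log d)$ levels, so the final FFT dominates.

### Recovery Guarantee

**Theorem 1.** *For all $\epsilon,\delta\in(0,1]$ there are $\sigma>0$, $\bar\ell$ and $N_0$ with the following property. Let $N\ge N_0$ and $m=\lceil(2+\epsilon)N^2\rceil$. Suppose that the image, frequencies and noise follow the models above, with a detector of level $\sigma$. Then Algorithm 1 runs in $\mathcal O_{\epsilon,\delta}(N^2\log N)$ time, and with probability at least $1-N^{-c}$,*
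$$\operatorname{dist}(\hat z,z)\le\delta\|z\|.$$

The ratio 2 is optimal in the sense of parameter counting: fewer than $2d-1$ exact intensities do not determine a generic image. We do not prove a converse for approximate recovery.

**Corollary 2.** *Let $x_0\in\mathbb C^n$ be a fixed $t$-sparse unit vector. Let $z=\Psi x_0$, where $\Psi\in\mathbb C^{d\times n}$ is a known standard Gaussian matrix and $d=N^2\ge Ct\log(en/t)$. Under the hypotheses of Theorem 1, $x_0$ can be recovered up to phase with error $C\delta$, in time $\mathcal O_{\epsilon,\delta}(dn+d\log d)$, with probability at least $1-N^{-c}$.*

### Proof

Throughout, $\bar\ell$ is large in terms of $\epsilon$ and $\delta$. Next, $\sigma\le\theta^2$ for every possible value of $L$. Finally, $N$ is large in terms of all these constants. Until the proof of Theorem 1 we take $\eta=0$ and let the frequencies form a Poisson process of intensity $2+\epsilon/2$. The noise added by the algorithm is absorbed into $Q$, which stays monotone and has level $2\sigma$.

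We first pass from the samples to the continuum. The only property needed is the growth condition

**(G1)** $|F(\zeta)|\le(L+|\zeta|)e^{\Phi(\zeta)}$ on $\mathbb C^2$.

For two entire functions, write $D=FF^\#-\tilde F\tilde F^\#$. On $\mathbb R^2$ this is the difference of their intensities.

**Lemma 3 (Sampling above density two).** *Fix an entire $F$ satisfying (G1). With probability at least $1-L^{-200}$ over the frequencies, the following holds for every entire $\tilde F$ satisfying (G1). If $|D|\le\theta$ at all samples in $[-3L,3L]^2$, then $|D|\le e^{-\log^2L}$ on $[-2L,2L]^2$.*

*Proof.* Fix $\lambda\le\epsilon/200$ with $1/\lambda$ an integer. Put $T_j=2^j\lceil\log^2L\rceil$ and $R_j=T_j^6$ for $0\le j<J$, where $J$ is a large absolute multiple of $\lambda^{-5}$.

Let $W$ be a square of side $R=T^6=R_j$, centered at an integer point of $[-2L,2L]^2$. We first show that, outside an event of probability $e^{-c_\epsilon\log^2L}$, every $D$ as in the hypothesis satisfies
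$$\int_W\log^-|D|\ge\lambda^5R^3/100.\tag{3}$$

*Finite-dimensional approximation.* Let $k=\lfloor\lambda^2R\rfloor$ and $\psi(s)=\operatorname{sinc}((1+\lambda)s)\operatorname{sinc}^k(\lambda s/k)$. Apply Shannon's sampling theorem to $\tilde F(\cdot)\prod_{i=1}^2\operatorname{sinc}^k(\lambda(\xi_i-\cdot)/k)$. This gives
$$\tilde F(\xi)=\sum_{a\in(1+\lambda)^{-1}\mathbb Z^2}\tilde F(a)\,\psi(\xi_1-a_1)\,\psi(\xi_2-a_2).$$
We have $|\psi(s)|\le(\lambda R/\pi|s|)^k$. Keep only the nodes within $\lambda R$ of $W$ in each coordinate. The resulting function $v$ satisfies $\big||v|^2-|\tilde F|^2\big|\le e^{-\lambda^2R}$ on $W$. It lies in a fixed space $V$ of real dimension $\nu$, where $2R^2\le\nu\le(2+14\lambda)R^2$.

*Counting.* Cut $W$ into square cells of side $T^4$, and each cell into $T^7$ horizontal strips of area $T$. Except with probability $R^2e^{-c_\epsilon T}$, every strip contains at least $\lceil(2+40\lambda)T\rceil$ samples. Select that many at random from each strip. Their total number $m'$ lies between $(2+40\lambda)R^2$ and $3R^2$.

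Cut each strip by vertical lines into $M=R^{1/\lambda}$ equal pieces. Condition on the position of each selected sample relative to its piece. The samples are then independent, and each is uniform among $M$ equally spaced *candidates* on a horizontal line.

A function $v\in V$ *marks* the candidates at which $\big||v|^2-|F|^2\big|\le2e^{-\lambda^2R}$. We use Warren's bound: $s\ge\nu$ real quadratics in $\nu$ variables have at most $(16es/\nu)^\nu$ sign patterns, zeros included (Warren 1968; Pollack and Roy 1993). Hence there are at most $M^{(1+\lambda)\nu}$ markings.

Call a sample *crowded* if more than $R$ of its candidates are marked. This depends only on the marking. For a marking with at most $3\lambda m'$ crowded samples, the probability that all actual positions are marked is at most $(R/M)^{(1-3\lambda)m'}$. The union over such markings has probability at most
$$M^{(1+\lambda)\nu-(1-4\lambda)m'}\le M^{-\lambda R^2}.$$
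The $v$ obtained from $\tilde F$ marks every actual position, because $\theta\le e^{-R}$. So more than $3\lambda m'$ samples are crowded for it.

*Interpolation.* Let $g$ be the restriction of $D$ to a horizontal or vertical segment of length $T^4$ in $W$, and fix $\alpha\in(0,1)$. Suppose that $|g|\le e^{-\alpha R}$ at $R$ points separated by at least $T^4/M$. Interpolate at $k=\lfloor\alpha R/(2\log M)\rfloor$ of them. Cauchy's estimate on circles of radius $k$ gives $|g^{(k)}|/k!\le CL^2(e^{2\pi}/k)^k$. On the whole segment, therefore,
$$|g|\le kM^ke^{-\alpha R}+CL^2(e^{2\pi}T^4/k)^k\le e^{-\alpha\lambda R/10}.$$

At marked candidates $|D|\le e^{-\lambda^2R/2}$. Hence $|D|\le e^{-\lambda^3R/20}$ along the horizontal line of each crowded sample, across its cell. In at least a fraction $2\lambda$ of the cells, at least $\lambda T^7\ge2R$ strips contain a crowded sample. In such a cell, use every second one of these strips and interpolate vertically. This gives $|D|\le e^{-\lambda^4R/200}$ on the entire cell, and (3) follows.

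*Summing over scales.* By a union bound, (3) holds for all the squares $W$. Suppose that $|D(\xi_0)|>e^{-\log^2L}$ at some $\xi_0\in[-2L,2L]^2$. For a real unit vector $\mathbf e$, put $g(s)=D(\xi_0+s\mathbf e)$.

On $|s|=R_0$ we have $\log|g|\le CR_0$, and the mean of $\log|g|$ is at least $-R_0$. Thus $\log|g(s_0)|\ge-CR_0$ at a point of this circle with $|\operatorname{Im}s_0|\ge R_0/2$. Since $g=g^\#$, we may take $s_0$ in the upper half-plane. There $g(s)e^{4\pi is}/(s+4iL)^2$ is bounded by 4. Poisson's inequality at $s_0$ gives
$$\int_{\mathbb R}\frac{\log^-|g(s)|}{R_0^2+s^2}\,ds\le C.$$
Now integrate over $\mathbf e$. For the squares $W_j$ centered at the integer point nearest to $\xi_0$,
$$\sum_{j<J}R_j^{-3}\int_{W_j}\log^-|D|\le C\int_{\mathbb R^2}\frac{\log^-|D(\xi_0+x)|}{(R_0+|x|)^3}\,dx\le C.$$
This contradicts (3), by the choice of $J$. ∎

We now define the class used by the table. Put $h=\lfloor L^{5/6}\rfloor$ and $M_0=\lfloor L^{2/3}\rfloor$, and let $x,s$ range over $\frac12\mathbb Z\cap[-L/2,L/2]$. The class $\mathcal G$ consists of the entire functions satisfying (G1) and the conditions below. The last two must also hold with the coordinates exchanged.

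**(G2)** $|F|+|\nabla F|\ge L^{-A}e^\Phi$ on $\mathbb D_L^2$.

**(G3)** $|F|+|F^\#|+|\det(\nabla F,\nabla F^\#)|e^{-\Phi}\ge L^{-A'}e^\Phi$ at all $\zeta\in\mathbb D_L^2$ with $|\operatorname{Im}\zeta|\ge L^{-A-3}$.

**(G4)** Each slice $g=F(\cdot,s)$ satisfies $|g|+|g'|\ge L^{-A}e^\Phi$ on $\mathbb D_L$, and $|g|\ge L^{-A}e^\Phi$ at the points $x$ and $x\pm ih$.

**(G5)** For each $x$, the average of $\log|F(x+ih,s)/F(x-ih,s)|$ over any $M_0$ consecutive integers $s$ has modulus at most $M_0^{-1/2}\log L$.

The class is invariant under $F\mapsto F^\#$.

**Lemma 4 (Typical fields).** *There are absolute constants $A\ge4$ and $A'$ such that the random field $F$ lies in $\mathcal G$ with probability at least $1-L^{-200}$.*

*Proof.* We have $\mathbb E|F|^2\le e^{2\Phi}$. The sub-mean-value inequality, Gaussian tail bounds and a union bound over unit cubes give (G1). The terms in (G5) are independent by (1). They are centered because $\Omega$ is symmetric, and they are uniformly subexponential. So Bernstein's inequality gives (G5).

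The remaining conditions need lower bounds on covariances. Since $N$ is chosen after $L$, it suffices to prove these in the limit $N\to\infty$. There, the covariance of finitely many values and derivatives of $F$ is the Gram matrix of those functionals on the Paley–Wiener space of type $\pi$ in each variable.

For $p\in\mathbb D_{2L}^2$, consider
$$\Pi(\zeta)\prod_{j=1}^2e^{\mp i\pi(1-1/L)\zeta_j}\operatorname{sinc}^4(\zeta_j/4L),$$
where $\Pi$ is a polynomial of degree at most 3. Choose the signs so that the product over $j$ has modulus comparable to $e^{\Phi(p)}$ at $p$. With $\Pi$ affine, we can prescribe a value and gradient of size $e^{\Phi(p)}$ at $p$ using $L^2$ norm at most $L^C$. If $\Pi$ also contains the square of an affine function vanishing at $\bar p$, the value and gradient vanish at $\bar p$. This costs a further factor $(L/|\operatorname{Im}p|)^C$.

Thus $e^{-\Phi}(F,\nabla F)$ has covariance at least $L^{-C}$ at one point. Its joint covariance at $p$ and $\bar p$ is at least $L^{-C}(|\operatorname{Im}p|/L)^C$.

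Given (G1), a violation with threshold $\vartheta$ in place of $L^{-A}$ or $L^{-A'}$ persists, up to a constant factor, at a point of a net of mesh $\vartheta/L^3$. Up to powers of $L$, we have the following counts:

- For (G2) there are $\vartheta^{-4}$ net points, each with probability at most $\vartheta^6$.
- For (G3) there are $\vartheta^{-4}$ net points, each with probability at most $\vartheta^5$.
- For (G4) there are $\vartheta^{-2}$ net points, each with probability at most $\vartheta^4$. Each of the listed single points has probability at most $\vartheta^2$.

Only the powers of $L$ for (G3) depend on $A$. Choose $A$ large, and then $A'$ large. ∎

The classical uniqueness proof uses irreducibility of a polynomial. We need a local and quantitative replacement.

**Lemma 5 (One zero sheet).** *If $F$ satisfies (G1) and (G2), then all its zeros in $\mathbb D_{L/1000}^2$ lie in one connected component of its zero set in $\mathbb D_{L/2}^2$.*

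*Proof.* We use standard facts about plurisubharmonic (psh) functions: $L^1_{\rm loc}$ compactness, Hartogs' lemma and the Lelong–Poincaré formula (Demailly 2012; Hörmander 1994).

Suppose that the claim fails along a sequence $L\to\infty$, and put $f_L(\zeta)=F(L\zeta)$. On $\mathbb D_1^2$,
$$L^{-1}\log|f_L|\le\Phi+o(1),\qquad L^{-1}\log(|f_L|+|\nabla f_L|)\ge\Phi-o(1).$$
By Cauchy's estimate, the supremum of $L^{-1}\log|f_L|$ on any fixed ball is at least the value of $\Phi$ at its center, up to $o(1)$. Compactness and Hartogs' lemma give $L^{-1}\log|f_L|\to\Phi$ in $L^1_{\rm loc}$.

The zero set is smooth by (G2). On $\mathbb D_{1/2}^2$ we can therefore factor $f_L=g_Lh_L$, where the factors have disjoint zero sets and both vanish somewhere in $\mathbb D_{1/1000}^2$. Put $u_L=L^{-1}\log|g_L|$ and $w_L=L^{-1}\log|h_L|$.

We first normalize the factors. The measures $\Delta u_L$ have bounded mass on $\mathbb D^2_{1/2}$. Subtracting their Newtonian potentials from $u_L$ leaves harmonic functions. The complex Hessians of these are harmonic and bounded as distributions, hence locally bounded with all derivatives. By the $\partial\bar\partial$-lemma and the open mapping theorem, the functions are bounded on $\mathbb D_{1/4}^2$ modulo pluriharmonic functions. After moving a nonvanishing holomorphic factor from $g_L$ to $h_L$, both $u_L$ and $w_L$ are bounded in $L^1(\mathbb D_{1/4}^2)$.

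Pass to psh limits $u,w$. Since $u+w=\Phi$ and both are upper semicontinuous, both are continuous. Hartogs' lemma and Cauchy's estimate give, locally uniformly,
$$u_L\le u+o(1),\qquad L^{-1}\log|\nabla h_L|\le w+o(1).$$
On $\{h_L=0\}$ we have $|\nabla f_L|=|g_L||\nabla h_L|$, so $u_L\ge\Phi-w-o(1)$ there. Thus
$$u_L-u\to0\quad\text{locally uniformly on }\{h_L=0\},\tag{4}$$
and likewise with the two factors exchanged. The function $u_L$ is harmonic on the curve $\{h_L=0\}$. Passing to the limit in the Lelong–Poincaré formula, we obtain for every test function $\chi$
$$\int u\;dd^cw\wedge dd^c\chi=0.\tag{5}$$

The complex Hessian of $u$ lies between $0$ and that of $\Phi$. The measures $\Phi_{1\bar1}$ and $\Phi_{2\bar2}$ are multiples of surface measure on $\{\operatorname{Im}\zeta_1=0\}$ and $\{\operatorname{Im}\zeta_2=0\}$. They are mutually singular, so positivity forces $u_{1\bar2}=0$. Differentiating this identity shows that $u_{1\bar1}$ does not depend on $\zeta_2$, and $u_{2\bar2}$ does not depend on $\zeta_1$. Hence
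$$u_{j\bar j}=a_j(\operatorname{Re}\zeta_j)\,\Phi_{j\bar j},\qquad0\le a_j\le1.$$
Integrating (5) by parts on slices gives
$$(1-a_1(\xi_1))\,a_2(\xi_2)+(1-a_2(\xi_2))\,a_1(\xi_1)=0\quad\text{for almost every real }\xi.$$
So either $a_1=a_2=0$ or $a_1=a_2=1$ almost everywhere. By symmetry we may assume that $w$ is pluriharmonic.

The function $u_L+w+\operatorname{Re}(\zeta_1^2+\zeta_2^2)$ is then harmonic on $\{h_L=0\}$. By (4) it is uniformly close there to $\Phi+\operatorname{Re}(\zeta_1^2+\zeta_2^2)$. The latter is at least $|\zeta|^2=0.04$ on the sphere of radius $1/5$, and at most $0.007$ on $\mathbb D_{1/1000}^2$. Since $\mathbb C^2$ contains no compact complex curve, this contradicts the minimum principle. ∎

**Lemma 6 (Local rigidity).** *Let $F,\tilde F\in\mathcal G$ satisfy $|D|\le e^{-\log^2L}$ on $[-2L,2L]^2$. After replacing $\tilde F$ by $\tilde F^\#$ if necessary, the ratio $\beta=\tilde F/F$ on $\Gamma\cap[0,\ell_0]^2$ satisfies $||\beta|-1|\le L^{-1}$. It changes by at most $CL^{-7/6}\log L$ between neighboring points.*

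*Proof.* Call a quantity *negligible* if it is at most $e^{-c\log^2L}$ after division by $e^\Phi$ for each factor of the field that it contains. In an upper half-disc, $De^{2\pi i\zeta_j}$ is holomorphic and has modulus $|D|e^{-2\pi|\operatorname{Im}\zeta_j|}$, and lower half-discs are symmetric. Apply the two-constants theorem on half-discs of radius $2L$, one variable at a time. It shows that $D$ is negligible on $\mathbb D_L^2$.

*Choosing between $\tilde F$ and its twin.* Put $r=L^{-A-2}$, and let $p\in\mathbb D_{L/2}^2$ be a zero of $F$. By (G1) and (G2), the zero set near $p$ is a graph of slope $\mathcal O(1/L)$ over the disc of radius $r$ in its tangent line. Write $\Sigma_p(\rho)$ for the part over the disc of radius $\rho$.

The product $\tilde F\tilde F^\#$ is negligible on $\Sigma_p(r)$, so one of its factors is negligible on half of the boundary circle. By Poisson's inequality, that factor is negligible on $\Sigma_p(r/2)$.

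Suppose that both factors were negligible on $\Sigma_p(r/4)$. Their tangential derivatives, and hence $\det(\nabla\tilde F,\nabla\tilde F^\#)$, would be negligible on $\Sigma_p(r/8)$. This piece of a complex curve contains a point with $|\operatorname{Im}\zeta|\ge cr$, contradicting (G3).

The choice of factor is therefore unique and locally constant. By Lemma 5 we may assume that $\tilde F$ is negligible at all zeros of $F$ in $\mathbb D_{8\ell_0}^2$.

*Dividing on slices.* Fix $s\in\frac12\mathbb Z$ with $|s|\le2\ell_0$, and put $g=F(\cdot,s)$ and $\tilde g=\tilde F(\cdot,s)$. By (G1), (G4) and Rouché's theorem, the zeros of $g$ in $\mathbb D_{L/2}$ are $10r$-separated, and $|g|\ge L^{-3A}e^\Phi$ at distance at least $r$ from them.

The residues of $\tilde g/g$ in $\mathbb D_{8\ell_0}$ are negligible. Remove the corresponding principal parts to obtain a holomorphic function $\beta_s$. Outside the $r$-discs around the zeros of $gg^\#$, we have $|\beta_s|\le L^{4A}$, and $\beta_s\beta_s^\#-1$ is negligible. The maximum principle extends both statements to all of $\mathbb D_{4\ell_0}$.

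Thus $\log|\beta_s|$ is harmonic and $\mathcal O(\log L)$ there. On $\mathbb D_{2\ell_0}$, the function $\phi_s=\beta_s'/\beta_s$ therefore satisfies
$$|\phi_s|\le CL^{-1}\log L,\qquad|\phi_s'|\le CL^{-2}\log L.\tag{6}$$
Its real part is negligible on the real axis. At the points listed in (G4), $\beta_s$ agrees with $\tilde F/F$ up to a negligible relative error. The same statements hold on vertical slices.

*Averaging over slices.* Let $(x,s)\in\Gamma\cap[0,\ell_0]^2$, and put $E=L^{-1/3}\log L$. By (6),
$$\log\Big|\frac{\beta_s(x+ih)}{\beta_s(x-ih)}\Big|=-2h\operatorname{Im}\phi_s(x)+\mathcal O(E),\qquad\frac{\beta(x+h,s)}{\beta(x,s)}=e^{h\phi_s(x)+\mathcal O(E)}.$$
The first identity and (G5) show that $h\phi_{s'}(x)$ has average $\mathcal O(E)$ over $M_0$ consecutive integers $s'$ next to $s$. By (6) on the vertical slices through $x$ and $x+h$, the second ratio changes by a factor $1+\mathcal O(E)$ between $s$ and any such $s'$. Since $h\phi=o(1)$, this gives $h|\phi_s(x)-\phi_{s'}(x)|\le CE$. Hence $|\phi_s(x)|\le CE/h$. Together with (6) this bounds the horizontal increments, and the vertical ones are symmetric. ∎

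For the analysis we remove the unknown element of $O(2)$ from each block. Let $\mathring F$ be $F$ with both real coordinates clipped to $[-\ell_0,\ell_0]$ and rounded towards zero to multiples of $1/\ell_0$. For each level-0 block $P$, take an independent standard Gaussian $2\times2$ matrix $\Xi_P$, whose only role is to ensure invertibility. Set
$$\mathbf g_P=\operatorname{pol}\Big(\Xi_P+\sum_{\xi\in P\cap\mathbb Z^2}\hat u(\xi)\mathring F(\xi)^T\Big),\qquad u^0=\mathbf g_P^T\hat u\ \text{ on }P.$$

**Lemma 7 (Initialization).** *For all real weights $\varphi$ supported in a level-0 block,*
$$\Big\|\sum_{\xi\in\Gamma}\varphi(\xi)(u^0-F)(\xi)\Big\|_4\le\ell_0^{-1/8}\|\varphi\|.$$

*Proof.* Outside an event of probability $L^{-100}$, all of the following hold:

- $F\in\mathcal G$, and the conclusion of Lemma 3 holds.
- The window has at most $400L^2$ samples, all read with error at most $2\sigma$.
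- $\mathring F$ is not clipped on $P\cap\mathbb Z^2$, and $\|\Xi_P\|\le\ell_0$.
- The average of $FF^T$ over $P\cap\mathbb Z^2$ is within $\ell_0^{-1/2}$ of $\mathbf I/2$.

Then $F$ itself fits the rounded data. So the table returns some $\tilde F\in\mathcal G$, and $|D|\le\theta$ at the samples. By Lemmas 3 and 6, $\hat u=\mathbf g_*(\beta F)$ with $\mathbf g_*\in O(2)$, where $\beta$ is now normalized so that $\beta(0)>0$. Put $E=\ell_0^{-1/6}\log\ell_0$. We have $|\beta-1|\le CE$, and hence $\|\mathbf g_P-\mathbf g_*\|\le CE$.

Telescope $\beta-1$ over the dyadic subsquares of $P$. The $4^j$ squares $W$ of generation $j$ receive coefficients at most $C2^{-j}E$. Therefore
$$\Big|\sum\varphi\,(u^0-F)\Big|\le CE\sum_j2^{-j}\sum_W\Big|\sum_{\xi\in W}\varphi(\xi)F(\xi)\Big|.$$
The lattice $\Gamma$ is a union of four cosets of $\mathbb Z^2$, and on each the values of $F$ in $P$ are independent. So every generation contributes at most $CE\|\varphi\|$ in $L^4$, and there are $\mathcal O(\log\ell_0)$ generations. Since $|\hat u|\le2L$ always, the exceptional event contributes at most $L^{-5}\|\varphi\|$. ∎

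We turn to the refinement step. Its analysis must control the dependence between blocks, although $F$ is analytic and the table is discontinuous.

Call the sample positions and their noise variables the *labels*. Call the points of $\Gamma$ and the samples passed to the table the *sites*. For $\ell\ge\ell_0$, a random variable is *$\ell$-local* if it meets two conditions:

- It depends only on the labels, sites and matrices $\Xi_P$ in an axis-parallel rectangle of width $10^5\ell$ and length $\ell^2$.
- It is a polynomial of degree at most 2 in $F|_\Gamma$, whose coefficients are functions of $u^0$ with absolute sum at most $\ell^{20}$.

Vectors and matrices are treated entry by entry.

**Lemma 8 (Decoupling).** *Put $\kappa=\log^{30}\ell$. Consider $\ell$-local variables of one top square whose rectangles are parallel.*

*(a) If the midlines for $Y$ and $Y'$ are at distance $r\le N/2$, then*
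$$|\operatorname{Cov}(Y,Y')|\le\frac{\kappa\ell}r\,(\|Y\|_2+\ell^{-50})(\|Y'\|_2+\ell^{-50}).$$

*(b) If both are also even functions of $u^0$, then $|\operatorname{Cov}(Y,Y')|\le(\kappa\ell/r)^2\|Y\|_2\|Y'\|_2+\ell^{-50}$.*

*(c) If $Y_1,\dots,Y_b$, with $b\le\ell$, have midlines spaced $\ell$ apart, then for $p\in\{2,4\}$,*
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_p\le\kappa\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2}+\ell^{-50}.$$

*Proof.* Attach independent standard complex Brownian motions $w_p$ to the sites. Let $Y^\tau$ be $Y$ recomputed with $G(p)=F(p)+w_p(\tau^2)$ in place of $F(p)$.

A rectangle involves at most $\ell^4$ sites. Because $Q$ is monotone, each rounded reading is, given the labels, a step function of $|F(p)|$ with at most $CL^3\theta^{-2}$ jumps. So the perturbation changes some rounded reading or some value of $\mathring F$ with probability at most $\ell^C\theta^{-2}\tau$. For $\tau_j=\exp(-(j+1)\log^{14}\ell)$ we get
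$$\|Y^{\tau_j}-Y\|_4\le\ell^{-100(j+1)}.\tag{7}$$

Condition on the labels. Fix $\tau\le\tau_0$ and put $H=\lceil\log(1/\tau)\rceil$. We claim that linear forms $\sum a_pG(p)$ and $\sum a'_pG(p)$ from the two rectangles have correlation at most
$$\rho=CH^2\ell/r.\tag{8}$$
We may assume that $r\ge CH^2\ell$ and that the separation is vertical.

Let $f(\omega)=\sum a_pe^{2\pi i\omega\cdot p}$, with $p_2$ measured from the midline, and define $g$ from $a'$ in the same way. The first form has variance $\operatorname{avg}_{\Omega^2}|f|^2+\tau^2\|a\|^2$. The covariance of the two forms is $\operatorname{avg}_{\Omega^2}f\bar g\,e^{\pm2\pi ir\omega_2}$.

Fix $\omega_1$, and cut $[-\frac12,\frac12]$ into intervals of length $1/(10^5\ell)$. On each interval the Taylor polynomial of degree $H$ approximates $f$ within $\tau\|a\|$, and its derivative within $C\ell\tau\|a\|$. A polynomial $\Pi$ of degree $H$ on an interval $I$ satisfies the Markov inequality $\|\Pi'\|_{L^2(I)}\le CH^2|I|^{-1}\|\Pi\|_{L^2(I)}$. Hence, on $[-\frac12,\frac12]$,
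$$\|\partial_2f\|_{L^2}\le CH^2\ell\,\big(\|f\|_{L^2}+\tau\|a\|\big).$$
The norm $\|f\|_{L^2}$ differs from the root mean square of $f$ over $\Omega$ by at most $\|\partial_2f\|_{L^2}/N$. Since $N\ge CH^2\ell$, the two may be interchanged in the bracket at the cost of a constant.

Summation by parts bounds the average over $\omega_2$ by $Cr^{-1}\big(\sup|f\bar g|+\int|\partial_2(f\bar g)|\big)$. Applying Cauchy–Schwarz, first in $\omega_2$ and then in $\omega_1$, proves (8).

We now use the Gaussian maximal correlation theorem (Janson 1997, Chapters 4 and 10). If the linear forms in two jointly Gaussian families have correlation at most $\rho$, then the components of order $k$ in their Hermite expansions have correlation at most $\rho^k$. Arbitrary functions thus have correlation at most $\rho$, and even functions at most $\rho^2$.

Adjoining the independent matrices $\Xi_P$ or later Brownian increments does not increase $\rho$. The conditional means given the labels are independent for disjoint rectangles, so they add no covariance. Changing the signs of $G$ and $\Xi$ changes the sign of $u^0$. With (7) at $j=0$, this proves (b).

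For (a), write $Y=\sum_j\Delta_j$ with $\Delta_0=Y^{\tau_0}$ and $\Delta_j=Y^{\tau_j}-Y^{\tau_{j-1}}$, and expand $Y'$ likewise. Apply (8) to the pair $\Delta_i,\Delta'_j$ with $\tau=\tau_{\max(i,j)}$, and sum using (7).

For (c), replace each $Y_i$ by $Y_i^{\tau_0}$. Split the indices into $C\log^{29}\ell$ progressions, in each of which the bounds (8) have row sums at most $\frac12$. Fix one progression. Given the labels, whiten the Gaussian variables of each rectangle. Their joint covariance lies between $\frac12$ and $\frac32$ times the identity. So they can be written as $X'+X''$, where $X'$ has independent coordinates of variance $\frac12$, and $X''$ is independent of $X'$ with covariance at most the identity.

Put $\bar Y_i=\mathbb E[Y_i\mid X'',\text{labels}]$. The centered sum splits into three parts:

- the terms $Y_i-\bar Y_i$, which are conditionally independent and centered;
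- the terms $\mathbb E[Y_i\mid\text{labels}]-\mathbb EY_i$, which are independent and centered;
- the terms $\bar Y_i-\mathbb E[Y_i\mid\text{labels}]$.

The Marcinkiewicz–Zygmund inequality bounds each of the first two parts by $C(\sum\|Y_i\|_p^2)^{1/2}$. In the third, $\bar Y_i$ depends only on its own coordinates of $X''$, and $|\nabla\bar Y_i|^2\le2\,\mathbb E[Y_i^2\mid X'',\text{labels}]$. The Gaussian Poincaré inequality $\|f-\mathbb Ef\|_p\le C\|\nabla f\|_p$, valid for $p\in\{2,4\}$, gives the same bound. Summing over the progressions finishes the proof. ∎

Define the *aligned fields* $u^k$ recursively. Apply the merging rule to $u^k$ in a level-$(k+1)$ block $P$, obtaining matrices $\mathbf g_{qq'}$ and $\mathbf h_q$. Let $\mathbf h=\operatorname{pol}(\operatorname{avg}_q\mathbf h_q)$, or $\mathbf h=\mathbf I$ if that average is singular. Put
$$\mathbf R_q=\mathbf h^T\mathbf h_q,\qquad u^{k+1}=\mathbf R_qu^k\ \text{ on }q,\qquad\mathcal E_P=\operatorname*{avg}_{q\sim q'}\|\mathbf g_{qq'}-\mathbf I\|^2.$$

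Multiplying the input on each child $q$ by $\mathbf g_q\in O(2)$ changes $\mathbf h_q$ to $\mathbf g_o\mathbf h_q\mathbf g_q^T$ and preserves the misfit. By induction, on every level-$k$ block the algorithm holds $u^k$ times one element of $O(2)$.

The field $u^k$ on a block depends only on a $3L$-neighborhood of that block. Its law is invariant under shifts by $\ell_k\mathbb Z^2$. For a signed permutation matrix $\mathbf T$, the substitution $(F,\Xi)\mapsto(\mathbf TF,\Xi\mathbf T^T)$ preserves both the law and the data, and sends $u^k$ to $\mathbf Tu^k$. Consequently
$$\mathbb Eu^k=0,\qquad\mathbb E\,\mathbf S^j_{PP'}(u^k)\ \text{ is a real multiple of }\mathbf I.\tag{9}$$

**Lemma 9 (One merge).** *Both $\operatorname{avg}_q\|\mathbf R_q-\mathbf I\|^2$ and $\|\operatorname{avg}_q(\mathbf R_q-\mathbf I)\|$ are at most $C\mathcal E_P$.*

*Proof.* Both quantities are bounded, so we may assume that $\mathcal E_P$ is below a small constant. For a uniformly random root, $\operatorname{avg}_q\|\mathbf h_q-\mathbf I\|^2$ has mean at most $4\mathcal E_P$. The chosen root therefore has misfit at most $C\mathcal E_P$, and so $\operatorname{avg}_{q\sim q'}\|\mathbf h_q\mathbf h_{q'}^T-\mathbf I\|^2\le C\mathcal E_P$.

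Each $\mathbf h_q$ is orthogonal or zero. It follows that at most a fraction $C\mathcal E_P$ of them vanish. Joining any two children by a row step and a column step gives $\operatorname{avg}_{q,q'}\|\mathbf h_q-\mathbf h_{q'}\|^2\le C\mathcal E_P$. Some orthogonal matrix thus has mean squared distance at most $C\mathcal E_P$ from the $\mathbf h_q$. Their average is then invertible, and $\mathbf h$ minimizes this distance over $O(2)$. This proves the first bound.

The matrix $\operatorname{avg}_q\mathbf R_q$ is symmetric. For $\mathbf R\in O(2)\cup\{0\}$, the symmetric part of $\mathbf R-\mathbf I$ has norm at most $\|\mathbf R-\mathbf I\|^2$. The second bound follows. ∎

The second bound says that alignment errors cancel to first order. This is why the accuracy improves from one level to the next.

Put $\kappa_k=\log^{30}\ell_k$, $\Lambda_0=C$ and $\Lambda_{k+1}=C\kappa_k^2\Lambda_k$. Since $k=\mathcal O(\log\log\ell_k)$, we have $\log\Lambda_k=\mathcal O((\log\log\ell_k)^2)$. The choice of scales gives
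$$\kappa_{k+1},\Lambda_{k+1}\le b_k^{1/100},\qquad b_{k+1}\ge2b_k,\qquad b_{k+i}\le b_k^{1.03},\qquad\ell_{k+i+1}\le\ell_k^{1.022}\quad(0\le i\le20).\tag{10}$$

**Lemma 10 (Refinement).** *The following hold at each level $k$.*

*(i) $\|\sum\varphi u^k\|_4\le\Lambda_k\|\varphi\|$ for real weights $\varphi$ supported in a level-$k$ block.*

*(ii) For level-$k$ blocks at lag $r>0$ in a row or column, $\mathbb E\,\mathbf S^k_{PP'}(u^k)=\nu\mu_k(r)\mathbf I$ with $|\nu-1|\le\ell_0^{-1/9}+\sum_{i<k}b_i^{-1}\le\frac14$.*

*(iii) If $k<K$ and $r<\ell_{k+1}$, then $\|\operatorname{pol}\mathbf S^j_{PP'}(u^k)-\mathbf I\|_2\le b_k^{-6}$, where $j=\max(k-20,0)$.*

*Proof.* We treat vertical pairs. At level 0, Lemma 7 gives (i), and together with Lemma 8(a), (2) and (9) it gives (ii). We assume (i) and (ii) up to level $k$, and (iii) below level $k$. We prove (iii) at level $k$, and then (i) and (ii) at level $k+1$.

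First we record what (iii) at a level $i$ implies. Put $\varrho_P=\max_q\|\mathbf R_q-\mathbf I\|$, where $q$ ranges over the children of a level-$(i+1)$ block $P$. By Lemma 9, $\varrho_P\le\min(C,Cb_i\sqrt{\mathcal E_P})$. Also, $\mathcal E_P$ has mean at most $b_i^{-12}$, and each of its terms has $L^2$ norm at most $Cb_i^{-6}$. Group its vertical pairs by columns and its horizontal pairs by rows, and apply Lemma 8(c). We obtain
$$\|\varrho_P\|_2\le Cb_i^{-5},\qquad\|\varrho_P\|_4\le Cb_i^{-5/2},\qquad\|\mathcal E_P\|_2\le C\kappa_ib_i^{-13/2}.\tag{11}$$

*Proof of (iii).* Fix the lag $r$. For $j\le i\le k$ and a level-$i$ block $P$, put
$$\mathbf X^i_P=\mathbf S^j_{P,P+(0,r)}(u^i)/\mu_j(r),\qquad\mathbb E\mathbf X^i_P=\nu_i\mathbf I,\qquad v_i=\|\mathbf X^i_P-\nu_i\mathbf I\|_2.$$
By (ii), $|\nu_j-1|\le\frac14$.

To bound $v_j$, index the segments of a level-$j$ block by their columns $x$. Then
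$$\mathbb E\|\mathbf S^j\|^2=\ell_j^{-2}\sum_{x,x'}\mathbb E\big[\langle\alpha_x,\alpha_{x'}\rangle\langle\alpha'_x,\alpha'_{x'}\rangle\big].$$
By (i), the matrices $(\mathbb E\langle\alpha_x,\alpha_{x'}\rangle)$ and $(\mathbb E\langle\alpha'_x,\alpha'_{x'}\rangle)$ have operator norm at most $\Lambda_j^2$. Both inner products are even in $u^0$, so Lemma 8(b) gives
$$\mathbb E\|\mathbf S^j\|^2\le\Lambda_j^4\big(\ell_j^{-1}+(\kappa_j\ell_j/r)^2\big)+\ell_j^{-50}.$$
By (2) and (10), $v_j\le C\kappa_j\Lambda_j^2\le b_j^{1/10}$. When $j=0$, Lemma 7 and the independence of the integer columns of $F$ give the stronger bound $v_0\le C\ell_0^{-1/8}r/\ell_0\le b_0^{-50}$.

Now let $j\le i<k$ and $b=b_i$, and write $\mathbf X^i_q=\nu_i\mathbf I+\mathbf Z_q$. The lag $r$ is a multiple of $\ell_{i+1}$. So as $q$ ranges over the children of $P$, the block $q'=q+(0,r)$ ranges over the children of $P'=P+(0,r)$. Thus
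$$\mathbf X^{i+1}_P-\nu_i\mathbf I=\nu_i\operatorname*{avg}_q(\mathbf R_q\mathbf R_{q'}^T-\mathbf I)+\operatorname*{avg}_q\mathbf Z_q+\operatorname*{avg}_q(\mathbf R_q\mathbf Z_q\mathbf R_{q'}^T-\mathbf Z_q).$$
We bound the three terms in turn.

- By both parts of Lemma 9, the first has norm at most $C|\nu_i|(\mathcal E_P+\mathcal E_{P'})$.
- By Lemma 8(c), applied to the $b$ columns, the second has $L^2$ norm at most $C\kappa_iv_ib^{-1/2}+\ell_i^{-49}$.
- The third has norm at most $(\varrho_P+\varrho_{P'})bv_i+2\operatorname{avg}_q\|\mathbf Z_q\|1\{\|\mathbf Z_q\|>bv_i\}$. The last average has mean at most $v_i/b$, and its fluctuation obeys the same bound as the second term.

With (11), and as long as $|\nu_i|\le2$, this gives
$$\max\big(v_{i+1},|\nu_{i+1}-\nu_i|\big)\le b_j^{-2/5}\big(v_i+b_j^{-6}\big).$$
There are at most 20 steps, so $\nu_i$ stays in $[\frac12,2]$. Either $j=0$ or $k-j=20$, and in both cases $v_k\le3b_j^{-6.4}$. Finally, $\|\operatorname{pol}\mathbf X-\mathbf I\|\le2\|\mathbf X/\nu-\mathbf I\|$ for every $\mathbf X$ and every $\nu>0$. Since $b_k^6\le b_j^{6.18}$, statement (iii) follows.

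*Proof of (i).* Let $\|\varphi\|=1$, $b=b_k$ and $Y_q=\sum_{\xi\in q}\varphi(\xi)u^k(\xi)$. The $Y_q$ are centered, with $\sum\|Y_q\|_4^2\le\Lambda_k^2$ and $\sum\|Y_q\|_4\le b\Lambda_k$. We have
$$\Big|\sum_q\mathbf R_qY_q\Big|\le\Big|\sum_qY_q\Big|+\varrho_Pb^2\Lambda_k+2\sum_q|Y_q|\,1\{|Y_q|>b\|Y_q\|_4\}.$$
The middle term has $L^4$ norm at most $\Lambda_k$, by (11). The last sum has mean at most $\Lambda_k$. Apply Lemma 8(c) within each column and then across columns. It bounds both the first term and the fluctuation of the last sum by $C\kappa_k^2\Lambda_k$.

*Proof of (ii).* For level-$(k+1)$ blocks, $\mathbb E\,\mathbf S^{k+1}_{PP'}(u^k)$ is $b^{-1}$ times the sum of the level-$k$ means at the lags $r+(i'-i)\ell_k$, for $0\le i,i'<b$. The positive numbers $\mu_k$ satisfy the same identity, so the relative error does not increase at this stage.

It remains to replace $u^k$ by $u^{k+1}$. This changes each segment sum by at most $\|\varrho_P\|_4\sqrt b\,\Lambda_k\le Cb^{-2}\Lambda_k$ in $L^2$. All segment sums are centered. By Lemma 8(a) and (i), the mean changes by at most
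$$C\kappa_{k+1}\Lambda_{k+1}^2\,b^{-2}\,\ell_{k+1}/r\le\mu_{k+1}(r)/b.\qquad∎$$

*Proof of Theorem 1.* By (11) and Lemma 10(i), $\|u^{k+1}(\xi)-u^k(\xi)\|_2\le b_k^{-2}$ at every point. With Lemma 7, this gives $\|u^k(\xi)-F(\xi)\|_2\le3b_0^{-2}$ for all $k$.

To obtain high probability, take the largest $k$ with $\ell_k\le\sqrt N$. Then $\|u^K(\xi)-u^k(\xi)\|_2\le2b_k^{-2}\le N^{-c}$. The average of $|u^k-F|^2$ over the integer points of one level-$k$ block is $\ell_k$-local and has $L^2$ norm at most $C\Lambda_k^2$. By Lemma 8(a), the average over the whole top square has variance at most $N^{-1/3}$. By the Markov and Chebyshev inequalities, with probability $1-N^{-c}$ the root mean square of $u^K-F$ is at most $1/b_0$ in every top square.

On each overlap, the average of $FF^T$ is within $1/b_0$ of $\mathbf I/2$, except with exponentially small probability. Each of the at most 256 alignments thus adds an error $\mathcal O(1/b_0)$. By unitarity, $\operatorname{dist}(\hat z,z)\le C\|z\|/b_0$. This is at most $\delta\|z\|$ once $\bar\ell$ is large. The Poisson count exceeds $m$ with exponentially small probability.

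Finally we restore $\eta$. Condition on everything except the Gaussian noise added by the algorithm. The likelihood ratio between the readings with and without $\eta$ has second moment at most $\exp(\|\eta\|^2/\sigma^4)=N^{o(1)}$. By Cauchy–Schwarz, the failure probability is at most $N^{-c/2+o(1)}$. ∎

*Proof of Corollary 2.* We may assume that $\delta$ is small. The image $z=\Psi x_0$ is standard Gaussian, so Theorem 1 applies. With probability $1-e^{-cd}$, the matrix $\Psi/N$ has restricted isometry constant $\delta_{4t}\le0.1$. On input $\Psi x/N+e$ with $x$ $t$-sparse, $k$ iterations of CoSaMP then cost $\mathcal O(kdn)$ and return a $t$-sparse vector within $2^{-k}\|x\|+C\|e\|$ of $x$ (Needell and Tropp 2009).

Run $\mathcal O(\log(1/\delta))$ iterations on both $\hat z/N$ and $\hat z^\dagger/N$, and keep the output with the smaller residual. The correct input gives error and residual $\mathcal O(\delta)$.

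For the other input, note that $\langle z^\dagger,z\rangle=o(d)$ with high probability, and that $\Psi(\mathbf I-x_0x_0^*)$ is independent of $z$. A union bound over supports gives $|\langle z^\dagger,\Psi x\rangle|\le\frac12\|z\|\|\Psi x\|$ for all $t$-sparse $x$. So the wrong input has residual at least $\frac12$ and is rejected. ∎

## Conclusions

For Gaussian images sampled at random frequencies, plain Fourier intensities allow recovery to any fixed accuracy in FFT time, at any oversampling ratio above 2 and at a noise level independent of the image size. The result is asymptotic: the table is enormous and the admissible noise level is tiny. It remains open to replace the table by a practical local solver, to reach ratio 2 on a regular grid, and to treat non-Gaussian images.
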